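# Causal Matrix Completion under Arbitrary Selection on Latent Factors: Connectivity Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal matrix completion allows treatment to depend on the latent factors in any way. Its entry-wise guarantees, however, have needed extra structure, such as fully observed anchor blocks or randomized assignment with overlap. We prove that, when the column factors are continuously distributed, quantitative connectivity of the assignment is enough. The result holds simultaneously for all well-connected assignments, including those chosen by an adversary who sees every factor. Once both dimensions exceed a fixed polynomial in the rank, the inverse connectivity and the regularity parameters, up to logarithms, constrained least squares estimates each counterfactual with the first-order error of an oracle who knows all the other factors. This gives efficient confidence intervals, also for rare treatments. Under random assignment, anchor blocks exist only in matrices of size exponential in the rank. We also show that continuity cannot be replaced by span conditions, even when 99% of every row and column is observed.

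## 1. Introduction

A platform shows each of $m$ consumers each of $n$ products at one exposure level, and wants to know what another level would have produced. Causal matrix completion (Agarwal et al., 2023) models the potential outcomes by latent factors of rank $r$. Its appeal is that the assignment may be any function of those factors. The platform may, for example, always choose the best level, so that no consumer–product pair has a chance of receiving two different treatments.

Synthetic Nearest Neighbors (SNN) estimates a counterfactual in this model from a fully observed anchor block. Luo and Zhang (2026) observed that, when treatments share their row factors, the block may mix treatment levels. Their estimator, MSNN, thereby uses common treatments to learn about rare ones. It still needs a complete block with at least $r$ rows and $r$ columns. With $l$ equally likely levels assigned at random, such a block is unlikely to exist unless $mn\gtrsim l^r$.

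This leaves the basic question open: *which assignments allow entry-wise inference when selection on the latent factors is unrestricted?* For additive fixed effects, the answer is given by the connectivity of the assignment graph (Jochmans and Weidner, 2019; Chen et al., 2024). Chen et al. (2024) raise the question of arbitrary patterns for low-rank matrices and treat the additive and rank-one cases. At higher rank, the assignment can be tailored to the factors so that a wrong low-rank matrix nearly fits every observed outcome.

We show that connectivity limits how good such a fit can be. The proof builds a real-valued, noise-tolerant version of the correlated agreement phenomenon from coding theory. Our contributions are the following.

1. We prove stable identification for all well-connected assignments at once, with a polynomial stability constant (Theorem 2.6). It needs no anchor block, overlap condition or model of the assignment.
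2. We obtain an entry-wise oracle expansion, asymptotic normality and efficient confidence intervals (Theorems 4.1 and 4.2). The rank and the number of treatments may grow as a small power of the sample size. An arbitrary assignment splits into blocks where these results apply (Corollary 4.3).
3. We show that span conditions and connectivity alone do not identify the counterfactuals (Proposition 4.4).

The polynomial exponents are large and not optimized. The estimator can be computed in nearly linear time for fixed rank and regularity parameters, but our running time is exponential in a power of those parameters.

## 2. Preliminaries

The treatment levels are $\mathcal L=[l]$. Unit $i$ receives level $D_{ij}\in\{0\}\cup\mathcal L$ on product $j$, where $0$ means that nothing is observed. As in Luo and Zhang (2026), the row factors are shared:
$$Y_{ij}^{(d)}=\langle u_i,v_j^{(d)}\rangle+\epsilon_{ij}^{(d)},\qquad u_i,\,v_j^{(d)}\in\mathbb R^r .$$
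We observe $Y_{ij}^{(d)}$ when $D_{ij}=d$. A **group** is a pair $g=(j,d)$, with members $S_g=\{i:D_{ij}=d\}$. We write $v_g$, $Y_{ig}$, $\epsilon_{ig}$ and $A_{ig}=\langle u_i,v_g\rangle$.

Fix a set $\mathcal L_0\subseteq\mathcal L$ of levels to be pooled, before the factors are drawn. It may be all of $\mathcal L$. Put $\mathcal G=[n]\times\mathcal L_0$, $N=|\mathcal G|$ and $n_*=\min(m,n)$.

The Euclidean norm is $|\cdot|$. For a vector or matrix $y$ with $m$ rows $y_i$, set
$$\|y\|_S^2=\frac1m\sum_{i\in S}|y_i|^2,\qquad \|y\|=\|y\|_{[m]}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Problem Statement.** Given $D$ and the observed outcomes, estimate each $A_{ig}$ and give a confidence interval for it.

**Assumptions.** Let $m\ge2$, and fix $\sigma>0$ and $\gamma,\kappa,\rho\in(0,1]$.

**Assumption 2.1** (Selection on latent factors). Given $\mathcal E=(U,V,D)$, the observed noise variables are independent and centered, with sub-Gaussian norm at most $\sigma$.

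The law of $D$ given the factors is unrestricted.

For $\mathcal C\subseteq\mathcal G$, form the bipartite graph on $[m]\cup\mathcal C$ in which $i\sim g$ when $i\in S_g$. For a vertex set $X$, let $e(X,X^c)$ be the number of edges leaving it, and put
$$\operatorname{vol}(X)=N\,|X\cap[m]|+m\,|X\cap\mathcal C|.$$

**Assumption 2.2** (Connected core). A set $\mathcal C\subseteq\mathcal G$, chosen from $D$ and called the core, is $\gamma$-connected. That is, for all $X$,
$$e(X,X^c)\ge\gamma\min\{\operatorname{vol}(X),\operatorname{vol}(X^c)\}.$$

In particular, each core group has at least $\gamma m$ members, and each unit belongs to at least $\gamma N$ core groups. Rare groups are left outside the core.

**Assumption 2.3** (Bounded factors and span inclusion). All $|u_i|\le1$ and $|v_g|\le1$. With $\alpha=10^{-8}\gamma^7/r^3$,
$$\|Ux\|_S\ge\kappa|x|\qquad\text{for all }x\in\mathbb R^r\text{ and all }|S|\ge\alpha m .$$

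**Assumption 2.4** (Continuous column factors). For each $(j,d)\in\mathcal G$, the following hold conditionally on $(v_{j'}^{(d')})_{j'<j,\,d'\in\mathcal L_0}$.

1. For $k\ge2$, the $k$th coordinate of $v_j^{(d)}$, given its other coordinates, has a density bounded by $1/\rho$.
2. For every $t>0$, the first coordinate lies in $[-t,t]$ with probability at most $2t/\rho$.

We collect the parameters in
$$M=\max\{2,r,\sigma,1/\gamma,1/\kappa,1/\rho\},\qquad M_*=M\log(mn).$$

**Justification for the assumptions.** Assumption 2.4 concerns the law of the factors before selection. It covers arbitrary factors with a small independent continuous perturbation, and autoregressions with nondegenerate Gaussian innovations. The first coordinate may be an intercept, and the factors of one product may be dependent across levels.

Assumption 2.3 quantifies the span inclusion assumption of SNN and MSNN. If the $u_i$ are bounded and satisfy the analogue of Assumption 2.4, it holds with high probability with $\kappa=(\gamma\rho/2r)^C$, once $m\ge(2r/\gamma\rho)^C$. The proof is that of Theorem 2.6(a) below.

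Assumption 2.2 involves only the observed assignment. The next lemma gives a simple sufficient condition, which can hold even when no single level connects the units.

**Lemma 2.5.** Suppose every two units receive a common level from $\mathcal L_0$ on at least $\pi n$ products, where $0<\pi\le1$. Then the groups in $\mathcal G$ with at least $\pi m/4$ members form a $\gamma$-connected core, with $\gamma=\pi^2/(24|\mathcal L_0|)$.

The proof is in Appendix B.4.

### 2.1. Identification

Let $\mathcal S(\kappa)$ be the set of $r$-dimensional subspaces $\mathcal W\subseteq\mathbb R^m$ such that $\|w\|_S\ge\kappa\|w\|$ for all $w\in\mathcal W$ and $|S|\ge\alpha m$. Assumption 2.3 puts $\operatorname{Col}(U)$ in $\mathcal S(\kappa)$.

Let $V_{\mathcal C}$ have rows $v_g$ for $g\in\mathcal C$. Let $\Omega$ be the edge set of the core, and let $\Pi_\Omega$ set entries outside $\Omega$ to zero.

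**Theorem 2.6** (Stable identification under every connected assignment). Let Assumption 2.4 hold and $n\ge M^C$. There is an event $\mathcal O$, determined by $(v_g)_{g\in\mathcal G}$ and not depending on $m$, with
$$\mathbb P(\mathcal O)\ge1-\exp(-n/M^C).$$
On $\mathcal O$, if all $|v_g|\le1$, the following hold.

**(a)** Every $J\subseteq\mathcal G$ with $|J|\ge\alpha N$ satisfies $N^{-1}\sum_{g\in J}v_gv_g^\top\succeq M^{-C}I$.

**(b)** For every assignment $D$, every $\gamma$-connected core $\mathcal C$, every $E\in\mathbb R^{m\times r}$, and every $Z\in\mathbb R^{m\times\mathcal C}$ whose columns lie in a common subspace from $\mathcal S(\kappa/2)$,
$$\|EV_{\mathcal C}^\top-Z\|_F\le M^C\,\|\Pi_\Omega(EV_{\mathcal C}^\top-Z)\|_F. \tag{1}$$

The proof is in Appendix B.1. With $E=U$, inequality (1) says that an admissible matrix which fits the observed means also fits the counterfactual means.

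The proof has two main steps. Suppose that $Z$ has columns $\Phi\psi_g$ and fits well. First, the map $v_g\mapsto\psi_g$ must be close to a piecewise linear map with $O(1/\gamma)$ pieces, whatever the sets $S_g$ are. Second, connectivity forces the pieces to agree.

## 3. From MSNN to SLS: Data Integration without Anchors

Like MSNN, Spanning Least Squares (SLS) learns the relations among units from several levels and transfers them to the target level. It learns them from the whole core at once.

> **Algorithm 1: SLS**
>
> **Input:** the data, the core $\mathcal C$, and $r,\gamma,\kappa$.
>
> 1. Minimize $\sum_{(i,g)\in\Omega}(Y_{ig}-Z_{ig})^2$ over $\mathcal W\in\mathcal S(\kappa/2)$ and matrices $Z$ with columns in $\mathcal W$.
> 2. Let the columns of $\hat U$ be a basis of a minimizing $\mathcal W$.
> 3. For every group $g$, inside or outside the core, regress $(Y_{ig})_{i\in S_g}$ on $(\hat u_i)_{i\in S_g}$ to obtain $\hat v_g$.
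>
> **Output:** $\hat A_{ig}=\langle\hat u_i,\hat v_g\rangle$.

The minimum exists because $\mathcal S(\kappa/2)$ is compact and the core regressions are uniformly nonsingular. Step 1 is interactive fixed effects least squares (Bai, 2009), with span inclusion imposed on the fit.

**Proposition 3.1** (Computation). Under the conditions of Theorem 4.1 below, a randomized algorithm finds the minimizer in Step 1 to Frobenius accuracy $t\in(0,1)$, with probability $1-O((mn)^{-10})$. It uses $\exp(M^C)\,mn\operatorname{polylog}(mn/t)$ arithmetic operations.

The proof is in Appendix B.3.

## 4. Theoretical results

### 4.1. Finite-sample bound and asymptotic normality

Define
$$G_g=\sum_{k\in S_g}u_ku_k^\top,\qquad H_i=\sum_{g\in\mathcal C:\,g\sim i}v_gv_g^\top,\qquad\lambda_g=\lambda_{\min}\big(G_g/|S_g|\big),$$
$$\zeta_g=G_g^{-1}\sum_{k\in S_g}\epsilon_{kg}u_k,\qquad\xi_i=H_i^{-1}\sum_{g\in\mathcal C:\,g\sim i}\epsilon_{ig}v_g .$$
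Here $\zeta_g$ is the regression error for $v_g$ when $U$ is known, and $\xi_i$ is the regression error for $u_i$ when $V_{\mathcal C}$ is known. Core groups have $\lambda_g\ge\kappa^2$.

**Theorem 4.1** (Entry-wise oracle expansion). Let Assumptions 2.1 and 2.4 hold, and let $M_*\le n_*^c$ for a sufficiently small absolute constant $c$. Fix any realization of $\mathcal E$ that lies in $\mathcal O$ and satisfies Assumptions 2.2 and 2.3. With conditional probability at least $1-(mn)^{-10}$, every unit $i$ and every nonempty group $g$ with $\lambda_g\ge n_*^{-3/4}$ satisfy
$$\Big|\hat A_{ig}-A_{ig}-\langle u_i,\zeta_g\rangle-\langle\xi_i,v_g\rangle\Big|\le\frac{\sigma M_*^C}{\lambda_g\sqrt{n_*}}\left(\frac1{\sqrt{|S_g|}}+\frac1{\sqrt{n_*}}\right). \tag{2}$$
Moreover,
$$\max_{i\in[m],\,g\in\mathcal C}|\hat A_{ig}-A_{ig}|\le M^C\sigma\sqrt{\log(mn)/n_*}.$$

Suppose next that the noise has common variance $\sigma_0^2$. For a counterfactual entry, meaning $i\notin S_g$, put
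$$\mathrm{se}_{ig}^2=\sigma_0^2\big(u_i^\top G_g^{-1}u_i+v_g^\top H_i^{-1}v_g\big).$$
Define $\widehat{\mathrm{se}}_{ig}$ by substituting the fitted factors, and the mean squared core residual for $\sigma_0^2$.

**Theorem 4.2** (Asymptotic normality and efficiency). Consider a sequence of instances as in Theorem 4.1, with $n_*\to\infty$ and $\sigma/\sigma_0$ bounded. Assume that

1. $i\notin S_g$ and $\min\{|u_i|,|v_g|,\lambda_g\}\ge1/M$;
2. either the noise is Gaussian or $|S_g|/M^4\to\infty$.

Then, conditionally on $\mathcal E$,
$$\frac{\hat A_{ig}-A_{ig}}{\widehat{\mathrm{se}}_{ig}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\widehat{\mathrm{se}}_{ig}}{\mathrm{se}_{ig}}\xrightarrow{p}1 .$$
For Gaussian noise and fixed design $D$, $\mathrm{se}_{ig}^2$ is the Cramér–Rao bound for the data in $\mathcal C\cup\{g\}$ when all factors other than $u_i$ and $v_g$ are known.

Both theorems are proved in Appendix B.2.

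### 4.2. Sample efficiency

**Case study: missing completely at random.** Let the levels be assigned independently with probabilities $p_d\le p_{\max}<1$. The first-moment count of Luo and Zhang (2026) bounds the expected number of $k\times k$ mixed anchor blocks for a target by
$$(mn)^k\Big(\sum_dp_d^{k+1}\Big)^k\le(mn\,p_{\max}^k)^k.$$
So MSNN needs $mn\gtrsim p_{\max}^{-r}$. For fixed $p_{\max}$, the smaller side of its anchor blocks is $O(\log mn)$ with high probability.

With $l$ equally likely levels, Lemma 2.5 applies with $\pi=1/(2l)$ with high probability. If $\kappa$ and $\rho$ are inverse polynomial in $rl$, SLS therefore needs only $n_*\ge\operatorname{poly}(r,l,\sigma,\log mn)$.

**Case study: rare treatments.** Suppose $M$ is bounded. If a rare treatment is given to $s$ well-spread units on a product, its counterfactuals have error $\sigma(s^{-1/2}+n^{-1/2})$, up to logarithms. The number of rare levels does not enter.

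Selection can make the treated units less spread, and (2) gives the resulting threshold. Take $m=n$ and $u_i=(1,i/m)/\sqrt2$. Any $s\ge2$ units have $\lambda_g\ge c(s/m)^2$. For $s\ge m^{2/3}$, the error is thus at most $\sigma m/s^{3/2}$, up to logarithms, however they are selected. If the first $s$ units are selected, even the oracle regression has error of this order at unit $m$. The worst-case threshold is therefore $s\approx m^{2/3}$.

**Arbitrary assignments.** Without a connectivity assumption, the results hold block by block.

**Corollary 4.3.** Let $\mathcal L_0=\mathcal L$, $\beta\in(0,1)$ and $\gamma=\beta/(2l\log_2(2mnl))$. Assume the conditions of Theorem 4.1 other than Assumption 2.2, with $\alpha\gamma$ in place of $\alpha$ in Assumption 2.3. For every $D$, there are at most $1/\gamma$ disjoint blocks of units and groups, determined by $D$, such that:

1. all but $\beta mn$ observations join a unit and a group of the same block;
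2. Theorems 4.1 and 4.2 apply to the units of each block, with the groups of that block as the core.

In this corollary a counterfactual $(i,g)$ is estimated from the members of $g$ that lie in the block of $i$. The proof is in Appendix B.4.

### 4.3. Necessity of the assumptions

Some connectivity is necessary. Suppose the noise is $\mathcal N(0,\sigma^2)$ and the graph of all groups has a cut $X$ with $e$ edges. Multiply the row factors in $X$ by $1+t$, and divide the column factors in $X$ by $1+t$. Only the observed means on the cut change, so the Kullback–Leibler divergence is at most $et^2/(2\sigma^2)$. Outcomes across the cut therefore cannot be estimated to relative accuracy of smaller order than $\min\{1,\sigma/\sqrt e\}$.

One might hope to replace Assumption 2.4 by its deterministic consequence, Theorem 2.6(a). This fails even without noise.

**Proposition 4.4.** Let $r$ be large, $m=n\ge r^C$, $l=1$, $\gamma=2/5$ and $\kappa=r^{-7}$. There are an assignment and two pairs of factors $(U,V)$, $(U',V')$ such that:

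1. between 99% and 99.9% of every row and column is observed, and $\mathcal G$ is a $\gamma$-connected core;
2. all four factor matrices satisfy the conditions imposed on $U$ in Assumption 2.3;
3. $UV^\top$ and $U'V'^\top$ agree on every observed entry and differ on every unobserved entry.

The proof is in Appendix B.4.

## 5. Conclusions and Future work

With continuous column factors and span inclusion, a well-connected assignment permits efficient entry-wise inference, however it depends on the factors. The required sample size is polynomial in the rank and the inverse connectivity. Two questions remain: what is the best exponent, and can the running time also be made polynomial in these parameters?

## A. Related Works

The closest work in this model uses complete blocks (Agarwal et al., 2020, 2023, 2026; Luo and Zhang, 2026). The idea of transferring relations among units across treatments is theirs. Block and staggered patterns are studied by Bai and Ng (2021), Choi and Yuan (2023), Yan and Wainwright (2024), and Bordino et al. (2026). Lei and Ross (2023) join cohorts of units that share an observation pattern.

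Another line uses random assignment (Chen et al., 2019; Mehrotra et al., 2026) or restricts its dependence on the column factors (Xiong and Pelger, 2023). The two-term variance in Theorem 4.2 is familiar from these settings. Theorem 2.6 is what makes it available under unrestricted selection.

For deterministic patterns, Bhojanapalli and Jain (2014) assume strong spectral expansion. Chatterjee (2020) shows that stable recovery of all bounded low-rank matrices requires the limiting pattern to be positive almost everywhere. Our assumptions permit large empty blocks. Garamvölgyi et al. (2025) prove that high vertex connectivity gives unique completion of generic matrices, which is a noiseless statement.

Lemma B.1 is modeled on correlated agreement for codes over finite fields (Ben-Sasson et al., 2020a,b; Arnon et al., 2025), where triple intersections of agreement sets are also used. The choice of a common row in its proof is a form of dependent random choice. Proposition 4.4 is in the spirit of Valiant's (2005) example for tensor codes. Corollary 4.3 uses the recursive cutting argument of Kannan et al. (2004).

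## B. Proofs

We use the following standard facts (Vershynin, 2018). Let $\epsilon$ have independent centered entries of sub-Gaussian norm at most $\sigma$, and let $t\ge1$. Each of these bounds fails with probability at most $2e^{-t}$:

- $|\langle w,\epsilon\rangle|\le C\sigma|w|\sqrt t$, for a fixed $w$;
- $|\epsilon^\top Q\epsilon-\mathbb E\epsilon^\top Q\epsilon|\le C\sigma^2\|Q\|_F\,t$, for a fixed $Q$ (Hanson–Wright);
- $\|\epsilon\|_{\rm op}\le C\sigma(\sqrt m+\sqrt N+\sqrt t)$, if $\epsilon$ is an $m\times N$ matrix.

Slabs in $\mathbb R^r$ have VC dimension $O(r)$. Hence, with probability at least $0.9$, an i.i.d. sample of size $k$ gives every slab its correct mass up to $C\sqrt{r/k}$.

### B.1. Proof of Identification

Call $\Phi\in\mathbb R^{m\times r}$ **$(\alpha',\kappa')$-spanning** if $\|\Phi x\|_S\ge\kappa'|x|$ for all $x$ and all $|S|\ge\alpha'm$. Write $\operatorname{dist}_S(y)=\min_\psi\|y-\Phi\psi\|_S$.

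In the next two lemmas, $m$ is arbitrary, $\Phi$ is $(\alpha',\kappa')$-spanning, $\|\Phi\|\le B$, $\delta>0$ and $0<\tau\le1$. Note that $\kappa'\le B$.

**Lemma B.1** (Agreement along a line). Let $q,\theta\in(0,1]$, and suppose
$$h=\lceil4/(q\theta)\rceil,\qquad\alpha'\le q/(2h^3),\qquad\eta=6\sqrt h\,B\delta/(\kappa'\tau).$$
Let $t_1,\dots,t_h$ be pairwise at least $\tau$ apart. Let $y_0,y_1\in\mathbb R^m$ and $S_1,\dots,S_h\subseteq[m]$ satisfy $|S_a|\ge qm$ and $\operatorname{dist}_{S_a}(y_0+t_ay_1)\le\delta$ for every $a$. Then there are $a$ and $S'\subseteq S_a$ with
$$|S_a\setminus S'|\le\theta m,\qquad\operatorname{dist}_{S'}(y_1)\le\eta .$$

*Proof.* Call an intersection of three sets with distinct indices thin if it has fewer than $\alpha'm$ rows. Thin intersections cover at most $h^3\alpha'm\le qm/2$ rows. By averaging, some uncovered row belongs to $S_a$ for all $a$ in a set $I$ with $|I|\ge hq/2\ge2/\theta$. No three indices from $I$ give a thin intersection.

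For $a\in I$, consider the rows of $S_a$ that lie in no other set indexed by $I$. These parts are disjoint, so one of them has at most $\theta m$ rows. Fix this $a$, and put
$$S'=\bigcup_{b\in I\setminus\{a\}}(S_a\cap S_b).$$

Let $\psi_b$ attain $\operatorname{dist}_{S_b}(y_0+t_by_1)$, and let $x_b=(\psi_b-\psi_a)/(t_b-t_a)$. Subtraction gives
$$\|y_1-\Phi x_b\|_{S_a\cap S_b}\le2\delta/\tau .$$
For distinct $b,b'\in I\setminus\{a\}$, the spanning property on $S_a\cap S_b\cap S_{b'}$ gives $|x_b-x_{b'}|\le4\delta/(\kappa'\tau)$. So a single $x_{b'}$ has residual at most $6B\delta/(\kappa'\tau)$ on every $S_a\cap S_b$. Summing the squared residuals proves the lemma. ∎

**Lemma B.2** (A short list of linear maps). Let $p\in(0,1]$, $h=\lceil32r/p^2\rceil$, $\alpha'\le p/(4h^3)$ and $E\in\mathbb R^{m\times r}$. There are matrices $L_1,\dots,L_K$ with $K\le4/p$, and closed sets $\mathcal B_2,\dots,\mathcal B_r\subseteq\mathbb R^r$, with the following properties.

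1. Every line parallel to the $k$th axis meets $\mathcal B_k$ in length at most $2h\tau$.
2. Put $\mathcal B=\{v:|v_1|\le\tau\}\cup\bigcup_{k\ge2}\mathcal B_k$. If $v\notin\mathcal B$, $|v|\le1$, $|S|\ge pm$ and $\|Ev-\Phi\psi\|_S\le\delta$, then
$$\min_k|\psi-L_kv|\le36\sqrt{rh}\,B\delta/(\kappa'\tau)^2 .$$

*Proof.* Use Lemma B.1 with $q=p/2$ and $\theta=p/(4r)$. Write $E^k$ for the $k$th column of $E$. Call $S$ bad for $k$ if $|S|\ge qm$ and no $S'\subseteq S$ with $|S\setminus S'|\le\theta m$ has $\operatorname{dist}_{S'}(E^k)\le\eta$. Define
$$\mathcal B_k=\bigcup_{S\text{ bad for }k}\{v:\operatorname{dist}_S(Ev)\le\delta\}.$$
By Lemma B.1, a line parallel to the $k$th axis cannot contain $h$ points of $\mathcal B_k$ that are pairwise at least $\tau$ apart. This proves property 1.

Put $\eta'=3\sqrt r\,\eta/\tau$. Choose a maximal family of disjoint sets $R_1,\dots,R_K$ such that $|R_k|\ge pm/4$ and $\|E-\Phi L_k\|_{R_k}\le\eta'$ for some $L_k$. Then $K\le4/p$.

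Take $v,S,\psi$ as in property 2. Suppose that $S_0=S\setminus\bigcup_kR_k$ has at least $pm/2$ rows. Since $v\notin\mathcal B$, the set $S_0$ is not bad for any $k\ge2$. Intersecting the resulting subsets gives $S'\subseteq S_0$ with $|S'|\ge pm/4$ and $\operatorname{dist}_{S'}(E^k)\le\eta$ for all $k\ge2$. Also,
$$v_1E^1=Ev-\sum_{k\ge2}v_kE^k,\qquad\text{so}\qquad\operatorname{dist}_{S'}(E^1)\le\frac{\delta+\sqrt r\eta}{\tau}\le\frac{2\sqrt r\eta}{\tau} .$$
Thus $S'$ could be added to the family, a contradiction.

It follows that $|S\cap R_k|\ge p^2m/8\ge\alpha'm$ for some $k$. The spanning property on this intersection gives $\kappa'|\psi-L_kv|\le\delta+\eta'\le2\eta'$. ∎

**Proof of Theorem 2.6.** We use the following consequence of the Azuma–Hoeffding inequality.

> **(∗)** Let $\mathcal B$ be a fixed Borel set. Suppose each $v_j^{(d)}$, $d\in\mathcal L_0$, lies in $\mathcal B$ with probability at most $\alpha/4$ given the earlier products. Then at most $\alpha N/2$ groups of $\mathcal G$ have $v_g\in\mathcal B$, except with probability $\exp(-n\alpha^2/8)$.

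To obtain it, apply the inequality to the $n$ variables $|\mathcal L_0|^{-1}\sum_{d\in\mathcal L_0}\mathbf 1\{v_j^{(d)}\in\mathcal B\}$, which lie in $[0,1]$.

*Part (a).* Put $s=\alpha\rho/(24\sqrt r)$. For a unit vector $x$, consider the set $\{|v|\le1,\ |\langle x,v\rangle|\le2s^2\}$.

- If $|(x_2,\dots,x_r)|\ge s$, some $k\ge2$ has $|x_k|\ge s/\sqrt r$. The set then has conditional probability at most $4s\sqrt r/\rho$.
- Otherwise $|x_1|\ge1/2$, and membership forces $|v_1|\le3s$. This has conditional probability at most $6s/\rho$.

Both bounds are at most $\alpha/4$. Apply (∗) over an $s^2$-net of the sphere. Then, for every unit vector $x$, at most $\alpha N/2$ groups have $|\langle x,v_g\rangle|\le s^2$. This gives (a) with constant $\alpha s^4/2$.

*Part (b), Step 1: the event.* Set
$$m_0=\lceil Cr/\alpha^2\rceil,\quad B=\sqrt{10r},\quad\alpha'=3\alpha,\quad\kappa'=\sqrt\alpha\,\kappa/2,\quad p=\gamma/2,\quad\tau=\alpha\rho/(8rh),$$
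where $h=\lceil32r/p^2\rceil\le129r/\gamma^2$. The definition of $\alpha$ gives $\alpha'\le p/(4h^3)$.

Let $\delta=M^{-C_1}$, with $C_1$ chosen below. In the rest of this proof, $\Lambda$ denotes a changing factor $M^C$ whose exponent does not depend on $C_1$.

Let $\mathcal P$ be the set of pairs of $m_0\times r$ matrices $(\Phi,E)$ such that $\|\Phi\|,\|E\|\le B$ and $\Phi$ is $(\alpha',\kappa')$-spanning. Take a $\delta^2$-net inside $\mathcal P$, of size at most $(1+2B/\delta^2)^{2m_0r}$.

Apply Lemma B.2 to each pair in the net. By Assumption 2.4, its set $\mathcal B$ has conditional probability at most $2rh\tau/\rho=\alpha/4$. Let $\mathcal O$ be the event that the conclusion of (∗) holds for all these sets and for those used in part (a). Once the absolute constant $C_1$ is fixed, there are at most $\exp(M^C)$ sets. So $\mathcal O$ has the stated probability. It does not depend on $m$ or $D$.

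Now fix $D$, $\mathcal C$ and $\mathcal W\in\mathcal S(\kappa/2)$. Take a basis $\Phi$ of $\mathcal W$ with $\Phi^\top\Phi=mI$. We claim that every $E$ with $\Phi^\top E=0$ satisfies
$$\frac1N\sum_{g\in\mathcal C}\operatorname{dist}_{S_g}(Ev_g)^2\ge\frac{\alpha\delta^2}{40}\|E\|^2. \tag{3}$$
Suppose not. Normalize $\|E\|=1$, and let $\psi_g$ attain the distances in (3).

*Step 2: piecewise linearity.* Draw a list $T$ of $m_0$ independent uniform rows. Norms of the sampled matrices are normalized by $m_0$. Each of the following five statements has probability at least $0.9$.

- $\Phi_T$ is $(\alpha',\kappa')$-spanning. Indeed, for each unit vector $x$, fewer than $\alpha m$ rows have $|(\Phi x)_i|<\kappa/2$. By the VC bound, at most $2\alpha m_0$ sampled rows do, uniformly in $x$.
- $\|\Phi_T\|\le B$, by Markov's inequality.
- $\|E_T\|\le B$, by Markov's inequality.
- $N^{-1}\sum_{g}\|E_Tv_g-\Phi_T\psi_g\|_{T\cap S_g}^2\le\alpha\delta^2/4$, by Markov's inequality.
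- At most $\alpha N$ core groups have $|T\cap S_g|<pm_0$. By Chebyshev's inequality, each has this property with probability at most $4/(\gamma m_0)\le\alpha/10$.

Fix a list satisfying all five. All but $2\alpha N$ core groups then have at least $pm_0$ sampled members and sampled residual at most $\delta/2$. For these groups, the spanning property gives $|\psi_g|\le2B/\kappa'$.

Replace $(\Phi_T,E_T)$ by a nearest pair in the net. This changes each of these residuals by at most $\delta^2(1+2B/\kappa')$, which is at most $\delta/2$ for large $C_1$. Lemma B.2 and the event $\mathcal O$ now give disjoint classes $\mathcal C_1,\dots,\mathcal C_K$, with $K\le8/\gamma$, that cover all but $3\alpha N$ core groups and satisfy
$$|\psi_g-L_kv_g|\le\Lambda\delta\qquad(g\in\mathcal C_k). \tag{4}$$

*Step 3: joining the classes.* We first record an implication. Suppose $|\psi_g-Lv_g|\le\Lambda\delta$ on some $J\subseteq\mathcal C$. Let $R$ be the set of units with at least $\alpha N$ neighbors in $J$. Applying part (a) to the neighbors of each such unit gives
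$$\|E-\Phi L\|_R^2\le\frac\Lambda N\sum_{g\in J}\|(E-\Phi L)v_g\|_{S_g}^2\le\Lambda\delta^2. \tag{5}$$
The last step uses $(E-\Phi L)v_g=(Ev_g-\Phi\psi_g)+\Phi(\psi_g-Lv_g)$.

Let $R_k$ be the set of units with at least $\alpha N$ neighbors in $\mathcal C_k$. Link $k$ and $k'$ if $|R_k\cap R_{k'}|\ge\alpha m$. For linked classes, (5) and the spanning property give $\|L_k-L_{k'}\|_F\le\Lambda\delta$.

Let $\mathcal K$ be the component, under these links, of a largest class, and let $L$ be the matrix of that class. Chains of links have length at most $K$. Therefore (4) holds with the single matrix $L$ on $J=\bigcup_{k\in\mathcal K}\mathcal C_k$.

Put $X=J\cup\bigcup_{k\in\mathcal K}R_k$. An edge $(i,g)$ leaving $X$ is of one of three kinds.

- The group $g$ is in no class. There are at most $3\alpha mN$ such edges.
- $g\in\mathcal C_k$ and $i\notin R_k$. There are at most $K\alpha mN$ such edges.
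- $i\in R_k\cap R_{k'}$ for some $k\notin\mathcal K$ and $k'\in\mathcal K$. There are at most $K^2\alpha mN$ such edges.

Thus $e(X,X^c)\le5K^2\alpha mN\le10^{-5}\gamma^5mN$.

Since $|\mathcal C|\ge\gamma N$, a largest class has at least $\gamma^2N/16$ groups. Hence $\operatorname{vol}(X)\ge\gamma^2mN/16$, and connectivity forces $\operatorname{vol}(X^c)\le10^{-5}\gamma^4mN$. In particular, at most $\gamma N/2$ core groups lie outside $J$. Every unit therefore has at least $\gamma N/2\ge\alpha N$ neighbors in $J$.

Now (5) gives $\|E-\Phi L\|\le\Lambda\delta$, which is less than $1$ for large $C_1$. But $\Phi^\top E=0$ implies $\|E-\Phi L\|\ge1$. This contradiction proves (3).

*Step 4: conclusion.* Write
$$\Delta=EV_{\mathcal C}^\top-Z=E_\perp V_{\mathcal C}^\top+Z',$$
where $\Phi^\top E_\perp=0$ and the columns of $Z'$ lie in $\mathcal W$. By (3),
$$\|E_\perp V_{\mathcal C}^\top\|_F\le\sqrt{mN}\,\|E_\perp\|\le M^C\|\Pi_\Omega\Delta\|_F.$$
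Since $\mathcal W\in\mathcal S(\kappa/2)$,
$$\tfrac\kappa2\|Z'\|_F\le\|\Pi_\Omega Z'\|_F\le\|\Pi_\Omega\Delta\|_F+\|E_\perp V_{\mathcal C}^\top\|_F.$$
These two bounds give (1). ∎

### B.2. Proof of the Finite-sample bound and Asymptotic Normality

Condition on $\mathcal E$. Write $V=V_{\mathcal C}$, and restrict $A$ and $\hat A$ to the core until Step 5. Let $\epsilon$ be the core noise matrix, set to zero outside $\Omega$.

Put $\omega=\sigma/\sqrt{n_*}$, and let $\Lambda$ now denote a changing factor $M_*^C$. Taking $c$ small makes each of the finitely many products $\Lambda\omega$ below as small as required. There are at most $mn$ nonempty groups, so all concentration bounds used below hold together with probability at least $1-(mn)^{-10}$.

Assumption 2.3 and Theorem 2.6(a) give
$$\sigma_r(U)\ge\kappa\sqrt m,\qquad\sigma_r(V)\ge M^{-C}\sqrt N,\qquad H_i\succeq M^{-C}NI,\qquad G_g\succeq\kappa^2mI\quad(g\in\mathcal C).$$

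**Proof of Theorem 4.1.**

*Step 1: average error.* The truth is feasible, so
$$\|\Pi_\Omega(\hat A-A)\|_F^2\le2\langle\epsilon,\hat A-A\rangle\le2\sqrt{2r}\,\|\epsilon\|_{\rm op}\|\hat A-A\|_F.$$
We have $\|\epsilon\|_{\rm op}\le C\omega\sqrt{mN}$. Hence (1) gives $\|\hat A-A\|_F\le M^C\omega\sqrt{mN}$.

Define $b^\top=U^+(\hat A-A)$. Then $\|b\|_F\le M^C\omega\sqrt N$, so $\sigma_r(V+b)\ge\sigma_r(V)/2$. The rows of $(V+b)^\top=U^+\hat A$ therefore span the row space of $\hat A$. It follows that
$$\hat A=(U+a)(V+b)^\top\quad\text{for some }a\text{ with }U^\top a=0.$$
The identity $a(V+b)^\top=\hat A-A-Ub^\top$ gives $\|a\|_F\le M^C\omega\sqrt m$.

We may take $\hat U=U+a$. Its column space, and that of every nearby matrix, lies in $\mathcal S(3\kappa/4)$. So the constraint is inactive, and the residual $\hat\epsilon=\Pi_\Omega(Y-\hat A)$ satisfies
$$\hat\epsilon(V+b)=0,\qquad\hat\epsilon^\top(U+a)=0,\qquad\|\hat\epsilon\|_{\rm op}\le\Lambda\omega\sqrt{mN}. \tag{6}$$

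*Step 2: linearization.* Let $\mathcal H$ be the space of pairs $\vartheta'=(a',b')$ with $U^\top a'=0$, normed by
$$\|\vartheta'\|_{\mathcal H}^2=\|a'\|_F^2/m+\|b'\|_F^2/N.$$
Put $\mathcal T\vartheta'=\Pi_\Omega(a'V^\top+Ub'^\top)$. The matrices $a'V^\top$ and $Ub'^\top$ are orthogonal. Applying (1) with $E=a'$ and $Z=-Ub'^\top$ gives
$$\Lambda^{-1}\sqrt{mN}\,\|\vartheta'\|_{\mathcal H}\le\|\mathcal T\vartheta'\|_F\le2\sqrt{mN}\,\|\vartheta'\|_{\mathcal H}. \tag{7}$$

Let $\vartheta=(a,b)$, and let $\vartheta^\circ=(a^\circ,b^\circ)=\mathcal T^+\epsilon$ be the linear least squares solution. Since $\hat\epsilon=\epsilon-\mathcal T\vartheta-\Pi_\Omega(ab^\top)$, the equations in (6) imply
$$\langle\mathcal T(\vartheta-\vartheta^\circ),\mathcal T\vartheta'\rangle=\langle\hat\epsilon,\,a'b^\top+ab'^\top\rangle-\langle ab^\top,\mathcal T\vartheta'\rangle .$$
The right side is at most $\Lambda\omega^2mN\|\vartheta'\|_{\mathcal H}$. Taking $\vartheta'=\vartheta-\vartheta^\circ$ yields
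$$\|\vartheta-\vartheta^\circ\|_{\mathcal H}\le\Lambda\omega^2. \tag{8}$$

*Step 3: cross terms.* We show that, for every $i$,
$$\Big|\frac1N\sum_{g\sim i}\langle u_i,b_g\rangle v_g\Big|+\Big|\frac1N\sum_{g\sim i}\epsilon_{ig}b_g\Big|\le\frac{\Lambda\sigma}{n_*}. \tag{9}$$
By (8), Cauchy–Schwarz and $\sigma\le M$, it suffices to prove this with $b^\circ$ in place of $b$.

Each coordinate of the first sum is then a linear form in $\epsilon$. By (7), its coefficient vector has norm at most $\Lambda/\sqrt{mN}$, which gives the bound.

Each coordinate of the second sum is a quadratic form $\epsilon^\top Q\epsilon$. Here $Q$ has at most $N$ nonzero rows, and (7) gives $\|Q\|_{\rm op}\le\Lambda/(N\sqrt m)$. Hence $\|Q\|_F\le\Lambda/\sqrt{mN}$.

To bound the diagonal of $Q$, let $\vartheta'=(a',b')$ be the image under $\mathcal T^+$ of the indicator of one entry $(i,g)\in\Omega$. Then
$$\Lambda^{-1}mN\|\vartheta'\|_{\mathcal H}^2\le\|\mathcal T\vartheta'\|_F^2=(\mathcal T\vartheta')_{ig}\le(\sqrt m+\sqrt N)\|\vartheta'\|_{\mathcal H}.$$
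It follows that $|a_i'|+|b_g'|\le\Lambda/n_*$. So the diagonal entries of $Q$ have absolute sum at most $\Lambda/n_*$, and $|\mathbb E\epsilon^\top Q\epsilon|\le\Lambda\sigma^2/n_*$. The Hanson–Wright inequality completes the proof of (9).

The same argument bounds $m^{-1}\sum_{i\in S_g}\langle a_i,v_g\rangle u_i$ and $m^{-1}\sum_{i\in S_g}\epsilon_{ig}a_i$ by $\Lambda\sigma/n_*$, for every core group.

*Step 4: core groups.* Row $i$ of the first equation in (6) reads
$$\hat H_ia_i=\sum_{g\sim i}\big(\epsilon_{ig}-\langle u_i,b_g\rangle\big)(v_g+b_g),\qquad\hat H_i=\sum_{g\sim i}(v_g+b_g)(v_g+b_g)^\top .$$
By (9) and Step 1, the right side of the first equality is $H_i\xi_i+O(N\Lambda\sigma/n_*)$. Also, $\|\hat H_i-H_i\|_{\rm op}\le\Lambda\omega N$ and $|\xi_i|\le\Lambda\omega$. With the symmetric argument for groups, this gives
$$\max_i|a_i-\xi_i|+\max_{g\in\mathcal C}|b_g-\zeta_g|\le\Lambda\sigma/n_*. \tag{10}$$
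Substituting into $\hat A_{ig}-A_{ig}=\langle a_i,v_g\rangle+\langle u_i,b_g\rangle+\langle a_i,b_g\rangle$ proves (2) on the core. The sub-Gaussian bound for the two linear terms gives the stated maximum error.

*Step 5: other groups.* Let $g\notin\mathcal C$. Abbreviate $S=S_g$, $s=|S|$, $\lambda=\lambda_g$ and $\epsilon_S=(\epsilon_{kg})_{k\in S}$. By (10),
$$\|a_S\|_{\rm op}\le\Lambda\omega\sqrt s\le\tfrac12\sqrt{s\lambda}=\tfrac12\sigma_r(U_S).$$
Put $w=(U_S^+)^\top u_i$ and $\hat w=(\hat U_S^+)^\top\hat u_i$. For matrices of full column rank,
$$\|\hat U_S^+-U_S^+\|_{\rm op}\le2\|\hat U_S^+\|_{\rm op}\|U_S^+\|_{\rm op}\|a_S\|_{\rm op}.$$
Therefore $|w|\le(s\lambda)^{-1/2}$ and $|\hat w-w|\le\Lambda\omega/(\lambda\sqrt s)$.

The regression in Algorithm 1 gives
$$\hat A_{ig}-A_{ig}=\langle a_i,v_g\rangle+\hat w^\top(\epsilon_S-a_Sv_g).$$
The first term is handled by (10), and $w^\top\epsilon_S=\langle u_i,\zeta_g\rangle$. Four terms remain.

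- $|(\hat w-w)^\top\epsilon_S|\le\Lambda\sigma\omega/(\lambda\sqrt s)$, because $\epsilon_S$ is independent of the core data.
- $|(\hat w-w)^\top a_Sv_g|\le\Lambda\omega^2/\lambda$.
- $|w^\top(a_S-\xi_S)v_g|\le\Lambda\sigma/(n_*\sqrt\lambda)$, by (10).
- $|w^\top\xi_Sv_g|\le\Lambda\sigma/\sqrt{s\lambda N}$, because the $\xi_k$ are independent linear forms in the noise.

Together these prove (2). ∎

**Proof of Theorem 4.2.** Write $s=|S_g|$. Since $i\notin S_g$, the two linear terms in (2) involve disjoint observations. Their sum has variance $\mathrm{se}_{ig}^2$. From $G_g\preceq sI$ and $H_i\preceq nI$,
$$\mathrm{se}_{ig}^2\ge\sigma_0^2M^{-2}(1/s+1/n). \tag{11}$$
As $s\le m$, the remainder in (2) is at most $\Lambda\,\mathrm{se}_{ig}/\sqrt{n_*}$.

For Gaussian noise, the linear part is exactly normal. Otherwise, the ratio of its largest coefficient to the norm of its coefficient vector is at most $M^2/\sqrt s+\Lambda/\sqrt n$. This tends to zero, so Lyapunov's theorem applies.

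The variance estimate does not depend on the basis, so take $\hat U=U+a$. Its first term is $|\hat w|^2$, in the notation of Step 5. The bound on $|\hat w-w|$ there also holds for core groups, and gives $|\hat w|/|w|\to1$.

Steps 4 and 5 give $|\hat v_g-v_g|\le\Lambda(s^{-1/2}+n_*^{-1/2})$ with probability tending to one. The second term of the variance estimate therefore has error at most $(\Lambda/n)(s^{-1/2}+n_*^{-1/2})$, which is negligible by (11). Finally, $\|\hat\epsilon-\epsilon\|_F\le\Lambda\omega\sqrt{mN}$ and $|\Omega|\ge\gamma mN$. Hence $\|\hat\epsilon\|_F^2/(|\Omega|\sigma_0^2)\to1$ in probability.

When only $(u_i,v_g)$ is unknown, the Gaussian Fisher information is $\sigma_0^{-2}\operatorname{diag}(H_i,G_g)$. The gradient of $A_{ig}$ is $(v_g,u_i)$. This gives the Cramér–Rao statement. ∎

### B.3. Proof of Proposition 3.1

*Starting points.* We use the following fact. Suppose $G\succeq\lambda I$ and $|x_0|\le1$. If $\tilde x$ minimizes $|\tilde Gx-\tilde y|$ over the unit ball, the triangle inequality gives
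$$\lambda|\tilde x-x_0|\le4\|\tilde G-G\|_{\rm op}+2|\tilde y-Gx_0|. \tag{12}$$

Sample a list $T$ of $m_1=\lceil M^{C_2}\rceil$ units. Enumerate all guesses for their factors from a $1/m_1$-net of the unit ball. For each guess $(z_i)_{i\in T}$ and each core group, compute $\tilde v_g$ as above from
$$\tilde G=\frac1{m_1}\sum_{i\in T\cap S_g}z_iz_i^\top,\qquad\tilde y=\frac1{m_1}\sum_{i\in T\cap S_g}z_iY_{ig}.$$
Then compute each $\tilde u_i$ in the same way, from $N^{-1}\sum_{g\sim i}\tilde v_g\tilde v_g^\top$ and $N^{-1}\sum_{g\sim i}\tilde v_gY_{ig}$.

On the noise event, the mean of $Y_{ig}^2$ is at most $CM^2$ in every core row and column. For the guess nearest the truth, the sampled moments thus differ from the full-sample moments by $O(M^2/m_1)$ in mean square over $T$. The full-sample moments are $G_g/m$ and $G_gv_g/m+O(\Lambda\omega)$.

Apply Markov's inequality, and then (12) to groups and to units. With probability at least $1/2$, the pair $(\tilde U,\tilde V)$ is within
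$$\delta_1=M^C(m_1^{-1/2}+\Lambda\omega)$$
of $(U,V)$, in the norm used for $\mathcal H$. Repeating with $O(\log mn)$ lists gives such a good start with the required probability.

*Local minimization.* For each start, consider
$$f(a',b')=(mN)^{-1}\big\|\Pi_\Omega\big(Y-(\tilde U+a')(\tilde V+b')^\top\big)\big\|_F^2$$
on the ball of radius $\varrho=M^{-C_3}$ in the subspace $\tilde U^\top a'=0$.

For a good start, $\operatorname{Col}(\tilde U)\in\mathcal S(\kappa/2)$. So (7) holds with $\tilde U$ in place of $U$ and $M^C$ in place of $\Lambda$. Throughout the ball, the residual has operator norm $O(\omega+\delta_1+\varrho)\sqrt{mN}$. The Hessian of $f$ therefore differs from the quadratic form $2\|\mathcal T\vartheta'\|_F^2/(mN)$ by $O(\omega+\delta_1+\varrho)$ in norm.

Choose $C_3$ large, then $C_2$ large, then $c$ small. For a good start, $f$ is now $M^{-C}$-strongly convex and $C$-smooth on the ball. The factorization in Step 1 of Appendix B.2, applied at $(\tilde U,\tilde V)$, places $\hat A$ inside this ball. It is a stationary point there. Thus $M^C\log(mn/t)$ projected gradient steps reach any prescribed inverse polynomial accuracy in $mn/t$. Run this many steps from every start.

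*Selection.* For each output, take a $\kappa/8$-net of $\{w:\|w\|=1\}$ in its column space. Keep the output if it has rank $r$ and every net point satisfies $\min_{|S|\ge\alpha m}\|w\|_S\ge5\kappa/8$. This is checked by sorting. The test accepts $\mathcal S(3\kappa/4)$ and rejects everything outside $\mathcal S(\kappa/2)$.

Return the retained output with the smallest loss. It is feasible, and its loss is at most that reached from a good start. The inequality in Step 1 of Appendix B.2, with this small excess loss added, places it in the ball of the good start. Strong convexity then puts it within $t$ of $\hat A$. There are $\exp(M^C)\log(mn)$ starts, which gives the operation count. ∎

### B.4. Proofs on Connectivity and Necessity

**Proof of Lemma 2.5.** Let $X$ contain $xm$ units and $yN$ groups. Replacing $X$ by its complement if needed, assume $x\le1/2$. Put $e=e(X,X^c)$.

Each unit $i\in X$ has $\sum_{g\in\mathcal G:\,i\in S_g}|S_g\setminus X|\ge\pi mn/2$. Groups outside the core contribute at most $\pi mn/4$ to this sum. Hence
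$$me\ge\sum_{g\in\mathcal C}|S_g\cap X|\,|S_g\setminus X|\ge xm\cdot\pi mn/4,$$
and so $xmn\le4e/\pi$.

The groups in $X$ have at least $yN\pi m/4$ edges, of which at most $xmn$ stay inside $X$. Thus $ymN\le(4/\pi)(e+xmn)\le20e/\pi^2$. Adding the two bounds gives $\operatorname{vol}(X)\le24|\mathcal L_0|e/\pi^2$. ∎

**Proof of Corollary 4.3.** Start from the graph on $[m]\cup\mathcal G$. Whenever a piece has a cut with fewer than $\gamma$ times the smaller volume in edges, split the piece. Charge the removed edges to the smaller side, in proportion to volume.

A vertex is on the smaller side at most $\log_2(2mN)$ times, and the total volume is $2mN$. So at most $2\gamma mN\log_2(2mN)=\beta mn$ edges are removed.

The blocks are the final pieces that contain an edge. Suppose a block has $m'$ units. Cutting off one group gives $m'\ge\gamma\min\{m,Nm'\}$. Since $\gamma N>1$, we get $m'\ge\gamma m$, so there are at most $1/\gamma$ blocks.

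Replacing $m$ by $m'$ only decreases volumes, so each block satisfies Assumption 2.2. It satisfies Assumption 2.3 because $\alpha m'\ge\alpha\gamma m$. The event $\mathcal O$ does not depend on the set of units, and $\min(m',n)\ge\gamma n_*$. The theorems therefore apply after decreasing $c$. ∎

**Proof of Proposition 4.4.** By Kashin's (1977) splitting theorem, there is an orthogonal $2r\times2r$ matrix $[O_1\ O_2]$, with $r$ columns in each half, such that every unit vector in the range of either half has $\ell_1$ norm at least $c\sqrt r$. Such a vector has at least $cr$ coordinates of magnitude at least $c/\sqrt r$.

Let $k=\lfloor\sqrt r/10\rfloor$. Draw independent vectors $z_i,z_j'\in\mathbb R^{2r}$. Each has a uniformly random support of size $k$, with independent entries uniform on $[-k^{-1/2},k^{-1/2}]$ there. Set
$$u_i=O_1^\top z_i,\qquad v_j=O_1^\top z_j',\qquad u_i'=O_2^\top z_i,\qquad v_j'=-O_2^\top z_j'.$$
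Observe $(i,j)$ exactly when the two supports are disjoint. Since
$$\langle u_i,v_j\rangle-\langle u_i',v_j'\rangle=\langle z_i,z_j'\rangle,$$
claim 3 holds almost surely.

A fixed support meets a random one with probability tending to $1-e^{-1/200}$. Chernoff's inequality gives the degree bounds in claim 1 with probability tending to one. Suppose $X$ contains fractions $x$ and $y$ of the rows and columns, with $x+y\le1$. Then
$$e(X,X^c)/m^2\ge x+y-2xy-0.01(x+y)\ge0.49(x+y).$$
So the core is $2/5$-connected.

For a unit vector $w$ in either range, a random support misses all the large coordinates of $w$ with probability at most $e^{-c\sqrt r}$. If it contains one, then $\langle z_i,w\rangle$ has conditional density at most $Cr$. Hence, for large $r$,
$$\mathbb P\big(|\langle z_i,w\rangle|\le r^{-5}\big)\le e^{-c\sqrt r}+Cr^{-4}\le\alpha/4.$$
Apply the VC bound to each of the four factor matrices. With probability at least $0.6$, each has at most $\alpha m/2$ rows in any slab of half-width $r^{-5}$ about a hyperplane through the origin. This gives the span condition with constant $\sqrt{\alpha/2}\,r^{-5}\ge r^{-7}$. All rows have norm at most one, so claim 2 holds. The three claims thus hold together with positive probability. ∎
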